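# Minimal UCQ-Rewritings Beyond Finite Unification Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a conjunctive query has a finite UCQ-rewriting with a set of existential rules, it has a minimal one, called a cover. We ask what happens when no finite rewriting exists. An infinite cover may or may not exist, and it exists exactly when breadth-first rewriting with pruning is complete in the limit. We first consider monadic rule sets. These consist of role inclusions and of rules with at most one frontier variable whose non-unary head atoms all contain an existential variable. We show that such a set gives a cover to every query only if it gives a finite cover to every query. This fails for a set of two guarded Datalog rules. We then show that, for frontier-guarded rules and a constant-free query, the union of the most general rewritings is effectively a frontier-guarded Datalog query, so that the existence of a cover is decidable. It is undecidable for Datalog rules. Rules are constant-free throughout.

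## 1 Introduction

Query rewriting answers a conjunctive query $Q$ under an ontology $\mathcal R$ by replacing it with a union of conjunctive queries (UCQ) that can be evaluated directly on the data. König, Leclère, Mugnier and Thomazo [KLMT15] study this approach for existential rules. They show that a finite sound and complete set of rewritings can be reduced to its most general elements, and that the resulting *cover* is essentially unique. Their breadth-first algorithm computes this cover, discarding a query as soon as a more general one appears. It halts on all queries when $\mathcal R$ is a *finite unification set* (*fus*) [BLMS11].

Many ontologies are not *fus*. The definition of a cover does not require finiteness, however, and one may expect the algorithm to approach an infinite cover when it runs forever. This expectation can fail.

**Example 1.** Let $\mathcal R=\{e(x,y)\wedge p(y)\rightarrow p(x)\}$ and let $c$ be a constant. Put $P_0(c)=p(c)$ and
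$$P_n(c)=e(c,y_1)\wedge e(y_1,y_2)\wedge\dots\wedge e(y_{n-1},y_n)\wedge p(y_n).$$
The queries $P_n(c)$ are pairwise incomparable and form an infinite cover for $p(c)$.

For the query $p(c)\wedge e(c,c)$, the queries $P_n(c)\wedge e(c,c)$ form a sound and complete set. Each of them is strictly more general than the previous one, since its first edge folds onto the loop. There is no cover, and the algorithm eventually discards every query that it generates.

**Paper contributions.** Call a query *coverable* if it has a cover, finite or not. We consider two questions.

1. Which rule sets make every query coverable? Are there any besides the finite unification sets?
2. Can one decide whether a given query is coverable?

Concerning the first question, we show that a monadic rule set makes every query coverable if and only if it is a *fus* (Theorem 1). Monadic rule sets include monadic Datalog and the usual translations of $\mathcal{ELHI}$ concept and role inclusions with non-empty bodies. For them, UCQ-rewritability is thus equivalent to a property of the generalization preorder that does not mention finiteness. The equivalence already fails for two guarded Datalog rules (Theorem 2).

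Concerning the second question, let the rules be frontier-guarded and the query constant-free. We show that the cores of the most general rewritings are recognized by a computable tree automaton. Their union is a frontier-guarded Datalog query, and coverability is decidable (Theorem 3). For Datalog rules, coverability is undecidable (Theorem 4).

The three possibilities (a finite cover, an infinite cover, no cover) parallel the finitary, infinitary and nullary types of unification theory [BS01]. Work on ontologies has concentrated on separating the first from the other two, which is decidable for frontier-guarded rules [BBtC18, BBLP18].

The closest earlier result is due to Erdős, Pálvölgyi, Tardif and Tardos [EPTT17, Theorem 5.4]: the cores of the homomorphism-minimal members of a regular family of forests form a regular family. Forests are meant there in the strict sense of an acyclic incidence multigraph, which excludes even two atoms on the same pair of terms. Theorem 3 carries their result to cyclic queries and cyclic rule bodies, and to recursion through tuples rather than single terms. We know of no earlier counterpart to Theorems 1, 2 and 4.

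**Paper organization.** Section 2 fixes the notation. Section 3 relates infinite covers to the breadth-first algorithm, and Section 4 presents a gluing lemma. Sections 5 and 6 answer the two questions. Section 7 lists open problems.

## 2 Preliminaries

As in [KLMT15], facts and Boolean conjunctive queries (BCQs) are finite sets of atoms over variables and constants. Predicates have positive arity, except for the auxiliary predicates of Section 6.1. A *morphism* from $A$ to $B$ is a mapping of terms that sends every atom of $A$ to an atom of $B$. A *homomorphism* is a morphism that fixes constants. If there is one, we write $A\geq B$ and call $A$ *more general* than $B$. A fact is a *core* if all its homomorphisms to itself are automorphisms.

We write $F[Y]$ for the set of atoms of $F$ whose terms all lie in $Y$. Paths, distances and components refer to the *Gaifman graph*, in which two terms are adjacent if they occur in a common atom. A set of terms is *guarded* in $F$ if it is empty or contained in the terms of one atom.

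Rule sets are finite. Rules have non-empty bodies and no constants. The *frontier* of a rule is the set of variables common to its body and head, and its other head variables are existential. A rule is *frontier-guarded* if one body atom contains the frontier, and *guarded* if one body atom contains all body variables. A *Datalog* rule has no existential variable.

A *model* is a possibly infinite set of atoms satisfying $\mathcal R$. The chase $\mathit{ch}(F)$ is a model containing $F$, and every morphism from $F$ to a model extends to $\mathit{ch}(F)$.

A *rewriting* of $Q$ is a BCQ $F$ with $F,\mathcal R\models Q$, that is, $Q\geq \mathit{ch}(F)$. A set $\mathcal Q$ of BCQs is *sound and complete* for $Q$ if it consists of rewritings and, for every rewriting $F$, some $G\in\mathcal Q$ satisfies $G\geq F$. A *cover* of such a set is a sound and complete subset with pairwise incomparable elements. $\mathcal R$ is a *fus* if every BCQ has a finite sound and complete set.

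## 3 Covers of Infinite Rewriting Sets

**Definition 1 (Most general rewriting, Coverable query).** A rewriting $F$ of $Q$ is *most general* if every rewriting $G\geq F$ is equivalent to $F$. If it is also a core, it is a *most general core*. $Q$ is *coverable* if for every rewriting $F$ there is a most general rewriting $G\geq F$.

**Property 1.** *Let $\mathcal Q$ be sound and complete for $Q$.*

1. *$\mathcal Q$ has a cover if and only if $Q$ is coverable. A cover consists of one representative of each equivalence class of most general rewritings.*
2. *If $F$ is a rewriting and only finitely many $G\in\mathcal Q$ satisfy $G\geq F$, then one of them is most general.*

*Proof.* By completeness, every most general rewriting is equivalent to an element of $\mathcal Q$, and to an element of any cover. If $Q$ is coverable, one representative per class therefore gives a cover.

Conversely, let $G$ belong to a cover and let $F\geq G$ be a rewriting. Some $G'$ in the cover satisfies $G'\geq F\geq G$, so $G'=G$. Hence $G$ is most general, and $Q$ is coverable.

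For the second point, take a maximal element among these finitely many queries. ∎

Consider the breadth-first algorithm of [KLMT15], run with a sound, complete and prunable operator that returns finite sets, such as the piece-based operator. Let $\mathcal Q^i$ be the set kept after $i$ iterations. It is shown there that $\mathcal Q^i$ consists of pairwise incomparable rewritings, and that each query obtained in at most $i$ steps is subsumed by one of them. A kept query is only ever replaced by a strictly more general one. The *limit* of the run is the set of queries that belong to all $\mathcal Q^i$ from some point on.

**Property 2.** *The limit consists of one representative of each class of most general rewritings. It is complete if and only if $Q$ is coverable.*

*Proof.* For any rewriting $F$ and all large $i$, some $G_i\in\mathcal Q^i$ satisfies $G_i\geq F$. If $F$ is most general, then $G_i$ is equivalent to $F$ and is never discarded. If $G$ is in the limit and $F\geq G$, then $G_i=G$ for large $i$ by incomparability, so $G$ is most general. ∎

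A *section* of a homomorphism $h:G\to F$ is a homomorphism $\sigma:F\to G$ with $h\circ\sigma=\mathrm{id}$. The following criterion is also the starting point of the regularity proof in [EPTT17].

**Lemma 1.** *Let $\mathcal Q$ be sound and complete for $Q$, for instance the set of all rewritings. A rewriting $F$ is a most general core if and only if every homomorphism from an element of $\mathcal Q$ to $F$ has a section.*

*Proof.* Let $F$ be a most general core and $h:G\to F$ with $G\in\mathcal Q$. There is a homomorphism $g:F\to G$, and $h\circ g$ is an automorphism. Then $g\circ(h\circ g)^{-1}$ is a section.

Conversely, by completeness, the condition extends to homomorphisms from arbitrary rewritings. So $F$ is most general. No proper subset of $F$ is a rewriting, so $F$ is a core. ∎

In particular, if $Q$ is constant-free, its most general cores are constant-free and use only predicates of $Q$ and $\mathcal R$.

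## 4 Types and Gluing

Let $\mathcal R$ be frontier-guarded and $Q$ constant-free. We work over their predicates. Let $k$ bound all arities, as well as the numbers of atoms and of variables in $Q$ and in each rule body. A set of atoms is *small* if it has at most $k$ atoms and at most $k$ terms.

**Definition 2 (Type).** Let $\bar t$ be a tuple of distinct terms. Its *type* in $I$ is the set of small constant-free conjunctive queries $\varphi(\bar x)$ such that $I\models\varphi(\bar t)$. We write $\mathit{tp}_F(t)$ for the type of $t$ in $\mathit{ch}(F)$.

The variables $\bar x$ need not occur in $\varphi$. A type therefore also records the small Boolean queries true in $I$, and in particular whether $Q$ holds. Up to renaming, there are finitely many types of each length. A morphism from $F$ to a model sends $t$ to a term whose type contains $\mathit{tp}_F(t)$.

For a set $S$ of small unary queries, $S\langle t\rangle$ is the fact obtained by instantiating each of them at $t$, with fresh variables elsewhere. Amalgamation over equal types is a standard tool, which we need in the following form.

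**Lemma 2 (Gluing).**

1. *Let $I$ and $J$ be models whose common terms are among $\bar t$, and in which $\bar t$ has the same type. Then $I\cup J$ is a model, and every tuple of $I$ or of $J$ keeps its type.*
2. *Let $u\neq u'$ have the same type in a model $N$. Arrange $k+2$ disjoint copies of $N$ in a cycle, identifying $u'$ in each copy with $u$ in the next. The result is a model in which every term keeps its type.*

*Proof.* (1) Let $P\subseteq I\cup J$ be small. Then $P\setminus I$ is a small query true of $\bar t$ in $J$, hence also in $I$. So there is a morphism from $P$ to $I$ that fixes the terms of $I$. The same holds for $J$, and types are therefore kept.

Now let $P$ be the image of a rule body, with the frontier guard sent into $I$, say. The morphism gives a match of the body in $I$ with the same frontier, so the head is satisfied.

(2) A small subset, together with any given copy, lies in the chain obtained by omitting one copy. This chain is built by repeated use of (1). ∎

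## 5 Rule Sets That Make Every Query Coverable

### 5.1 Monadic Rule Sets

**Definition 3 (Monadic rule set).** A rule is *monadic* if it has at most one frontier variable and each of its head atoms of arity at least 2 contains an existential variable. A *role inclusion* is a rule $r(x_1,\dots,x_n)\rightarrow r'(x_{\pi(1)},\dots,x_{\pi(n)})$, where $n\geq2$, the variables are distinct and $\pi$ is a permutation. A rule set is *monadic* if it consists of monadic rules and role inclusions.

The bodies of monadic rules may be cyclic or disconnected. In this subsection, $\mathcal R$ is monadic, hence frontier-guarded, and $Q$ and $k$ are as in Section 4. The definition has an immediate consequence:

$(\ast)$ An atom of $\mathit{ch}(F)$ that has arity at least 2 and only terms of $F$ is obtained from an atom of $F$ by role inclusions.

We first show that types can be computed locally, by an argument close to the fact saturation of [BBtC18]. A *labelling* $\tau$ of $F$ gives each term a set of small unary queries. Put
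$$F^\tau_Y=F[Y]\cup\bigcup_{u\in Y}\tau(u)\langle u\rangle.$$
We call $\tau$ *closed* if $\mathit{tp}_{F^\tau_Y}(t)\subseteq\tau(t)$ whenever $t\in Y\subseteq\mathit{terms}(F)$ and $|Y|\leq k+1$.

**Lemma 3.** *If $\tau$ is closed, then $\mathit{tp}_F(t)\subseteq\tau(t)$ for every term $t$ of $F$.*

*Proof.* For each term $u$, let $N_u=\mathit{ch}(\tau(u)\langle u\rangle)$, where all terms other than $u$ are private to $N_u$. Let $F^*$ be the closure of $F$ under role inclusions, and let $N=F^*\cup\bigcup_uN_u$.

Fix a term $t$ of $F$ and a small $P\subseteq N$. Let $Y$ consist of $t$ and the terms of $F$ that occur in $P$. We split $P\setminus N_t$ into groups that share only terms of $Y$.

- The atoms in $F^*$ follow from $F[Y]$.
- The atoms in $N_u$, for $u\in Y$, follow from $\tau(u)\langle u\rangle$.
- The atoms in $N_u$, for $u\notin Y$, form a small Boolean query. It belongs to $\tau(t)$, by closedness for $\{t,u\}$.

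Thus $P\setminus N_t$, read as a query about $t$, belongs to $\mathit{tp}_{F^\tau_Y}(t)\subseteq\tau(t)$. So there is a morphism from $P$ to $N_t$ that fixes $t$ and the terms of $N_t$.

Every match in $N$ of the body of a monadic rule can therefore be moved into some $N_t$ without changing its frontier. Role inclusions hold in $F^*$ and in each $N_u$. Hence $N$ is a model containing $F$. Moreover, $t$ has the same type in $N$ as in $N_t$, and this type is contained in $\tau(t)$ by closedness for $\{t\}$. ∎

Call a fact *thin* if each of its biconnected components has at most $k+1$ terms.

**Lemma 4.** *Every most general core $F$ of $Q$ is thin.*

*Proof.* Put $\varphi$ in $\tau(t)$ if there are a thin constant-free fact $T$, a variable $t'$ with $\varphi\in\mathit{tp}_T(t')$, and a morphism from $T$ to $F$ sending $t'$ to $t$.

This labelling is closed. Indeed, attach to $F[Y]$, at each $u\in Y$, disjoint witnesses for the queries in $\tau(u)$. The result is thin, maps to $F$, and entails $F^\tau_Y$ with $Y$ fixed.

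By Lemma 3, $Q\in\tau(t)$, so some thin rewriting maps to $F$. By Lemma 1, $F$ is isomorphic to a subset of it. ∎

The next lemma isolates the mechanism of Example 1. If the part of a rewriting that is close to the constants folds onto them, then the rest can be pushed further away.

**Lemma 5.** *Let $K$ be a ground fact with set of constants $C$. Let $Q'$ be the union of $K$ and of facts $S_c\langle c\rangle$, where the $S_c$ are types and $c$ ranges over a subset of $C$. Let $G$ be a most general core of $Q'$. Assume that some homomorphism from $G$ to $Q'$ sends into $C$ all terms at distance at most $k$ from $C$. Then no atom of $G$ contains both a constant and a variable.*

*Proof.* Let $L$ be the set of terms of $G$ at distance at most $k$ from $C$. Compose the given homomorphism with one from $Q'$ to $\mathit{ch}(G)$. We obtain a homomorphism $g:G\to\mathit{ch}(G)$ with $g(L)\subseteq C$. Note that $\mathit{tp}_G(y)\subseteq\mathit{tp}_G(g(y))$ for $y\in L$.

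Suppose that a variable $y_0$ occurs in an atom together with a constant. Let $G'$ consist of the following atoms.

- The ground atoms of $G$.
- For each non-ground $\alpha\in G[L]$ of arity at least 2, an atom $\hat\alpha$ on the same terms that entails $\alpha$ and satisfies $g(\hat\alpha)\in G$. To find it, apply $(\ast)$ to $g(\alpha)$ and follow the same role inclusions backwards from $\alpha$.
- For each variable $y\in L$, a copy $G_y$ of $G$, in which $g(y)$ is renamed $y$ and all other terms, including constants, become fresh variables.

There is a homomorphism $\pi:G'\to G$ that equals $g$ on $L$ and undoes the renaming on each $G_y$. The copies ensure that $\mathit{tp}_G(y)\subseteq\mathit{tp}_{G'}(y)$ for every variable $y\in L$.

We show that $G'$ is a rewriting of $Q'$. Label $G$ by $\tau(y)=\mathit{tp}_G(y)$ on variables, and by $\tau(c)=\mathit{tp}_G(c)\cap\mathit{tp}_{G'}(c)$ on constants. Let $t\in Y$ with $|Y|\leq k+1$. Since $G^\tau_Y$ maps to $\mathit{ch}(G)$ with $Y$ fixed, $\mathit{tp}_{G^\tau_Y}(t)\subseteq\mathit{tp}_G(t)$.

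If $t$ is a constant, let $Y_0\subseteq L$ be the set of terms connected to $t$ in $G[Y]$, including $t$. Then $G^\tau_{Y_0}$ maps to $\mathit{ch}(G')$ with $Y_0$ fixed. Indeed, the ground atoms and the non-unary atoms of $G[Y_0]$ are entailed by construction, and the remaining unary atoms and the labels are entailed by the inclusions between types. The rest of $G^\tau_Y$ shares no term with this part and maps to $\mathit{ch}(G_{y_0})$. So $\mathit{tp}_{G^\tau_Y}(t)\subseteq\mathit{tp}_{G'}(t)$ as well.

Thus $\tau$ is closed, and Lemma 3 gives $\mathit{tp}_G(c)\subseteq\mathit{tp}_{G'}(c)$ for all $c\in C$. Hence $G'$ entails the unary atoms of $K$ and the facts $S_c\langle c\rangle$. By $(\ast)$, the other atoms of $K$ follow from the ground atoms of $G$. So $G'$ is a rewriting of $Q'$.

By Lemma 1, $\pi$ has a section $\sigma$. The term $\sigma(y_0)$ occurs in an atom of $G'$ that contains a constant. The copies $G_y$ contain no constant, so $\sigma(y_0)\in L$. But then $y_0=\pi(\sigma(y_0))\in C$, a contradiction. ∎

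**Theorem 1.** *A monadic rule set makes every BCQ coverable if and only if it is a fus.*

*Proof.* A *fus* makes every query coverable by Property 1. Conversely, assume that some $Q$ has no finite sound and complete set.

We may take $Q$ constant-free. Otherwise, replace its constants $\bar c$ by variables $\bar x$ and add an atom $\mathit{ans}(\bar x)$ with a new predicate. A finite sound and complete set for the new query would give one for $Q$: unify the $\mathit{ans}$ atoms of each element with $\mathit{ans}(\bar c)$ and delete them, dropping the elements for which this is impossible.

If $Q$ is not coverable, we are done. Otherwise it has infinitely many non-isomorphic most general cores. We will close a segment of one of them into a cycle and obtain a query that is not coverable.

*Step 1: cutting a long rewriting.* Over finitely many predicates, only finitely many constant-free cores have all their simple paths shorter than a given bound, since such cores have bounded tree-depth [NO12, Ros08]. By Lemma 4, for every $n$, some most general core $F$ thus has a simple path through $n+2$ biconnected components. Let $v_0,\dots,v_n$ be the cut vertices at which the path changes component.

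Partition the atoms of $F$ into $V_0,\dots,V_{n+1}$, one part for each of these components. Whatever hangs off a component joins its part, and the other connected components of $F$ join $V_0$. Then $V_i$ and $V_{i+1}$ share only $v_i$, and non-consecutive parts share no term.

Let $F^L$ and $F^R$ be disjoint copies of $F\setminus V_{n+1}$ and $F\setminus V_0$, called left and right. The natural homomorphism $F^L\cup F^R\to F$ has no section, because each copy lacks an atom of the connected component of the path. By Lemma 1, $N=\mathit{ch}(F^L\cup F^R)$ does not satisfy $Q$.

Let $\lambda_i$ and $\rho_i$ be the types in $N$ of the left and right copies of $v_i$. They are different. Otherwise, gluing two copies of $N$ at these terms would give a model to which $F$ maps and in which $Q$ fails. By symmetry, we may assume that $\rho_i\not\subseteq\lambda_i$ for at least half of the indices.

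Let $W_i=V_{i+1}\cup\dots\cup V_{n+1}$. Let $Z_i$ be the set of types taken by the image of $v_i$ under morphisms from $W_i$ to models. The number of possible triples $(\lambda_i,\rho_i,Z_i)$ does not depend on $n$. For large $n$, there are therefore indices with $j-i>k$ that have the same triple $(\lambda,\rho,Z)$, where $\rho\not\subseteq\lambda$. Put $V=V_{i+1}\cup\dots\cup V_j$.

*Step 2: the type $\rho$ reproduces itself along $V$.* Let
$$T=\rho\langle u^-\rangle\cup V^-\cup V^+\cup\rho\langle u^+\rangle,$$
where $V^-$ and $V^+$ are copies of $V$ sharing only $u$, in which $(v_i,v_j)$ is renamed $(u^-,u)$ and $(u,u^+)$ respectively. Let $S=\mathit{tp}_T(u)$. We claim that $\rho\subseteq S$.

Glue two copies of $N$ by identifying the right $v_j$ of the first with the right $v_i$ of the second. Then $T$ maps to this model with $u^-$ and $u^+$ sent to terms of type $\rho$. Hence $\mathit{tp}_T(u^-)=\mathit{tp}_T(u^+)=\rho$.

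We may therefore glue to $\mathit{ch}(T)$ a copy $N^-$ of $N$ with its right $v_i$ at $u^-$, and a copy $N^+$ with its right $v_j$ at $u^+$. In the resulting model $I$, the term $u$ has type $S$. Moreover, $W_i=V\cup W_j$ maps to $V^+\cup N^+$ with $v_i$ sent to $u$. So $S\in Z_i=Z_j$, and $W_j$ maps to some model $J$ with $v_j$ sent to a term of type $S$.

Glue $J$ to $I$ by identifying that term with $u$. Now $F^R$ maps to the result with $v_j$ sent to $u$: send $V_1,\dots,V_i$ to $N^-$, send $V$ to $V^-$, and send $W_j$ to $J$. Also, $F^L$ maps to $N^-$. Hence $\rho=\rho_j\subseteq S$.

*Step 3: a query without a cover.* Arrange $k+2$ copies of $V$ in a cycle, identifying $v_j$ in each copy with $v_i$ in the next. Turn all terms into constants. Call the result $K$ and its junctions $c_0,\dots,c_{k+1}$. Let $T_s$ be a fresh copy of $T$ with $u$ renamed $c_s$, and put
$$Q'=K\cup\bigcup_s\rho\langle c_s\rangle,\qquad F'=K\cup\bigcup_sT_s.$$
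By Step 2, $F'$ is a rewriting of $Q'$.

There is a homomorphism $F'\to Q'$ that wraps the two copies of $V$ in $T_s$ onto the two copies next to $c_s$ in $K$, and sends $\rho\langle u^\pm\rangle$ to $\rho\langle c_{s\pm1}\rangle$. It shows that all ground atoms of $F'$ are in $K$. Since $v_i$ and $v_j$ are at distance more than $k$ in $V$, it sends every term within distance $k$ of a constant to a constant.

Suppose that some most general core $G$ of $Q'$ satisfies $G\geq F'$. Homomorphisms do not increase distances, so Lemma 5 applies. It gives $G=G_0\cup G_1$, where $G_0\subseteq K$, and $G_1$ is constant-free and maps to $Q'$.

Apply Lemma 2(2) to $N$ twice: with the left copies of $v_i,v_j$ to get $N_\lambda$, and with the right copies to get $N_\rho$. There are morphisms $K\to N_\lambda$ and $Q'\to N_\rho$, and the first sends $c_0$ to a term of type $\lambda$. Both models satisfy the same small Boolean queries as $N$. By Lemma 2(1), their disjoint union is a model in which types are kept.

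Sending $G_0$ to $N_\lambda$ and $G_1$ to $N_\rho$ gives $\mathit{tp}_G(c_0)\subseteq\lambda$. But $G$ is a rewriting of $Q'$, so $\rho\subseteq\mathit{tp}_G(c_0)$. This contradicts $\rho\not\subseteq\lambda$. Hence $Q'$ is not coverable. ∎

### 5.2 A Guarded Counterexample

The proof above uses $(\ast)$ to force every rewriting of $Q'$ to keep the cycle. A guarded rule can make an edge of every such cycle redundant.

**Theorem 2.** *The following set of guarded Datalog rules makes every BCQ coverable, but is not a fus:*
$$R_1:\ a(x,y)\wedge b(x,y)\wedge p(y)\rightarrow p(x),\qquad R_2:\ b(x,y)\wedge p(x)\rightarrow a(x,y).$$

*Proof.* A *route* from $t$ in a fact is a sequence $t=t_0,\dots,t_n$, with $n\geq0$, such that the fact contains $p(t_n)$ and all atoms $a(t_i,t_{i+1})$ and $b(t_i,t_{i+1})$.

An atom $a(t,u)$ produced by $R_2$ is of no use to $R_1$, since $p(t)$ already holds. So $F$ entails $p(t)$ exactly when it has a route from $t$. It entails $a(t,u)$ exactly when it contains $a(t,u)$, or contains $b(t,u)$ and has a route from $t$.

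A sound and complete set $\mathcal Q$ for any query is therefore obtained in two stages. First replace some atoms $a(t,u)$ by $b(t,u)\wedge p(t)$. Then replace each atom $p(t)$ by a route from $t$ on fresh variables. For the query $p(c)$, this set is infinite and its elements are pairwise incomparable. By Property 1, the rule set is not a *fus*.

Now let $F$ be a rewriting of an arbitrary query. Let $d(t)\leq\infty$ be the length of a shortest route from $t$ in $F$. Obtain $F'$ by deleting every atom $a(t,u)$ such that
$$b(t,u)\in F,\qquad d(t)<\infty,\qquad d(u)\geq d(t).$$
Shortest routes are untouched, so $R_2$ restores the deleted atoms. Thus $F'\geq F$ is a rewriting.

Along any route of $F'$, the value of $d$ strictly decreases. Routes of $F'$ have bounded length, so only finitely many elements of $\mathcal Q$ map to $F'$. Property 1(2) concludes. ∎

## 6 Deciding Whether a Cover Exists

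### 6.1 Frontier-Guarded Rules

Let $\mathcal R$ be frontier-guarded and $Q$ constant-free. A *frontier-guarded program* is a Datalog program with auxiliary head predicates and a nullary goal, in which the head variables of each rule all occur in one body atom over a data predicate. We use two known results.

- From $Q$ and $\mathcal R$, one can compute a frontier-guarded program $\Pi$ that accepts exactly the rewritings of $Q$ [BBtC18, Section 5].
- Containment between frontier-guarded programs is decidable [BtCO12].

By introducing one predicate per equality pattern, we may assume that no auxiliary atom of $\Pi$ repeats a variable. Let $w$ bound the number of variables in a rule of $\Pi$.

An *expansion* $B$ is the set of data atoms of a finite tree of rule copies that fully unfolds the goal. The expansions form a sound and complete set for $Q$. The variable sets of the rule copies are the bags of a tree decomposition of $B$. In any tree decomposition, the *adhesion* of an edge is the intersection of its two bags. The adhesions of an expansion are guarded in it.

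We will express the criterion of Lemma 1 with a tree automaton. The difficulty is that a section could spread a bag of $F$ over many bags of $B$. To prevent this, we decompose $F$ along guarded separators, in the manner of the clique decomposition of [Tar85].

**Definition 4 (Prime set).** A set $Y$ of terms of $F$ is *prime* if, for every guarded set $X$, the subgraph of the Gaifman graph induced by $Y\setminus X$ is connected or empty.

**Lemma 6.** *Let $B$ be an expansion, and let $h:B\to F$ have a section $\sigma$. If $Y$ is prime in $F$, then $\sigma(Y)$ lies in one bag of $B$.*

*Proof.* Let $A$ be the adhesion of an edge of the decomposition of $B$. The set $X=\{y\in Y\mid\sigma(y)\in A\}$ is contained in $h(A)$, so it is guarded. Hence $\sigma(Y\setminus X)$ is connected or empty, and avoids $A$. So the bags on one side of the edge cover $\sigma(Y)$.

Orient every edge towards such a side. An oriented finite tree has a sink, and the bag of a sink contains $\sigma(Y)$. ∎

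**Lemma 7.** *One can compute a number $\ell$ such that every most general core $F$ has a tree decomposition in which:*

1. *all bags are prime and have at most $w$ terms;*
2. *all adhesions are guarded;*
3. *no set is the adhesion of more than $\ell$ edges.*

*Proof.* Start from a single bag. While some bag is not prime, split it into two smaller bags along a guarded separator. The terms of an atom form a clique, and so does an existing adhesion. Each of them that lay in the old bag thus lies in one of the new bags, so the neighbouring nodes can be reattached.

When all bags are prime, repeatedly contract any edge for which one bag contains the other. This does not change the remaining adhesions. Lemmas 1 and 6 bound the size of the bags by $w$.

Suppose that $X$ is the adhesion of $n\geq1$ edges. Removing these edges leaves $n+1$ subtrees, each with a term outside $X$. So the Gaifman graph minus $X$ has at least $n+1$ components. For such a component $D$, let $F_D$ be the set of atoms that meet $D$. Let $Z_D$ be the set of types of $X$, in a fixed order, in the models containing $F_D$.

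Assume that $Z_D=Z_{D'}$ with $D\neq D'$. The model $I=\mathit{ch}(F\setminus F_D)$ contains $F_{D'}$. Hence some model $J\supseteq F_D$ gives $X$ the same type as $I$ does. After renaming, $I$ and $J$ share only terms of $X$. By Lemma 2, $I\cup J$ is a model. It contains $F$, so it satisfies $Q$, and therefore so does $I$. Then $F\setminus F_D$ is a rewriting, contrary to Lemma 1.

The sets $Z_D$ are thus distinct. We take for $\ell$ a bound on the number of sets of types of tuples of length at most $w$. ∎

We call a decomposition with these three properties *good*. Fix a good decomposition of a constant-free fact $F$, with bags $Y_n$ and adhesions $X_\varepsilon$. Fix also a homomorphism $h$ from an expansion $B$ to $F$. A *lift* of a set $Y$ of terms of $F$ is a mapping $\sigma:Y\to\mathit{terms}(B)$ with $h\circ\sigma=\mathrm{id}_Y$.

**Definition 5 (Decoration).** A *decoration* of a set $D$ of terms of $B$ consists of a set of atoms over $D$ and, for each edge $\varepsilon$ and each lift of $X_\varepsilon$ into $D$, an orientation of $\varepsilon$. It is *valid* if there are no node $n$ and lift $\sigma$ of $Y_n$ into $D$ such that both of the following hold:

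- all atoms of $\sigma(F[Y_n])$ belong to the decoration;
- for every edge $\varepsilon$ at $n$, the restriction of $\sigma$ to $X_\varepsilon$ orients $\varepsilon$ towards $n$.

Intuitively, a lift points to a side on which it cannot be completed. A similar device appears in the construction of duals of trees [NT00].

**Lemma 8.** *The homomorphism $h$ has no section if and only if the bags of $B$ have valid decorations that contain the data atoms of their rule copies and agree on all adhesions of $B$.*

*Proof.* Assume that such decorations exist and that $\sigma$ is a section. The bags containing a given set of terms form a subtree. By agreement, the decoration of a bag $D$ therefore contains all of $B[D]$, and the orientation given to a lift does not depend on the bag.

By Lemma 6, each $\sigma(Y_n)$ lies in a bag. So the restrictions of $\sigma$ orient all edges of the decomposition of $F$. A sink $n$ contradicts the validity of a bag containing $\sigma(Y_n)$.

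Conversely, assume that $h$ has no section, and root the decomposition of $F$. Decorate each bag $D$ with the atoms $B[D]$. Let a lift of $X_\varepsilon$ orient $\varepsilon$ upwards exactly when it extends to a lift of all terms in the subtree below $\varepsilon$ that preserves the atoms in the bags of this subtree. These decorations agree.

Suppose that $n$ and $\sigma$ violate validity. The edges from the children of $n$ point upwards, so $\sigma$ extends over the subtree of each child. These extensions overlap only inside $Y_n$, so $\sigma$ extends over the whole subtree of $n$. If $n$ is the root, this gives a section. Otherwise the edge above $n$ points away from $n$. Both cases are contradictory. ∎

We encode good decompositions as rooted ordered trees in the usual way. Each node lists the terms and atoms of its bag over a fixed stock of $2w$ names, and marks the names shared with its parent. Nodes have degree at most $2^w\ell$, so these *codes* are trees over a finite ranked alphabet. On codes, monadic second-order logic (MSO) can quantify over terms, and over relations whose tuples each lie in a bag. This includes all relations made of guarded tuples.

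**Property 3.** *One can compute a tree automaton that accepts exactly the codes of good decompositions of most general cores.*

*Proof.* MSO on finite trees translates effectively into automata [TW68]. Being the code of a good decomposition of some fact $F$ is an MSO condition. So is acceptance of $F$ by $\Pi$, which is a least fixpoint over guarded tuples. By Lemma 1, it remains to express that some homomorphism from an expansion to $F$ has no section.

A lift into $D$ is determined by its image, which is a subset of $D$. An edge is determined by its adhesion and by its rank, in depth-first order, among the at most $\ell$ edges with that adhesion. Given the restriction of $h$ to $D$, a decoration of $D$ is therefore described by a set of atoms over $D$ and one bit for each pair of a subset of $D$ and a rank. Unused bits are set to 0. The number of descriptions does not depend on $F$. For each description, validity is an MSO condition on the tuple $h(D)$.

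Consider triples made of an auxiliary predicate, a guarded tuple of $F$, and a described decoration of the argument positions. They are derived as follows. Take a rule of $\Pi$ with variables $D$, an assignment $h$ that sends its data atoms into $F$, and a valid decoration of $D$ that contains these data atoms. By restriction, each auxiliary atom of the rule determines a triple. The triple of the head is derived from those of the body.

Derivations of the goal correspond exactly to expansions with a homomorphism to $F$ and decorations as in Lemma 8. The derivable triples form an MSO-definable least fixpoint of finitely many relations of guarded tuples. So the existence of such a derivation is an MSO condition. ∎

**Theorem 3.** *Let $\mathcal R$ be frontier-guarded and $Q$ a constant-free BCQ. One can compute a frontier-guarded program equivalent to the union of all most general rewritings of $Q$. It is decidable whether $Q$ has a finite cover, an infinite cover, or no cover.*

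*Proof.* Take a bottom-up automaton for Property 3 whose states also record the names shared with the parent. Introduce an auxiliary predicate for each state, with these names as arguments. Turn each transition into a rule whose body consists of the atoms of the node and the predicates of the children's states. Accepting states derive the goal. This program accepts $F$ exactly when some most general core maps to $F$.

Adhesions are guarded, and so are their homomorphic images. We may therefore add to each rule a data atom containing its head variables, in all possible ways, with fresh variables in the other positions. This gives an equivalent frontier-guarded program $\Pi_\infty$.

The query $Q$ is coverable if and only if $\Pi$ is contained in $\Pi_\infty$, which is decidable. Each fact has finitely many codes, by conditions 2 and 3 of Lemma 7. So an existing cover is finite if and only if the automaton accepts finitely many trees, which is decidable too. ∎

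By Property 2, $\Pi_\infty$ is a finite description of the limit of the breadth-first algorithm, whether or not this limit is complete.

### 6.2 Datalog Rules

**Theorem 4.** *It is undecidable, given a set of Datalog rules, whether the query $\exists x\,g(x)$ is coverable.*

*Proof.* It is undecidable whether a context-free grammar without empty right-hand sides, over an alphabet $\Sigma$, generates $\Sigma^+$ [HU79]. Take such a grammar, with start symbol $S$ and language $L$. View its symbols as binary predicates, and write $\alpha(x,y)$ for a path from $x$ to $y$ labelled by the word $\alpha$. Take the following rules, for all productions $A\to\alpha$ and all $a\in\Sigma$:

$$
\begin{aligned}
\alpha(x,y)&\rightarrow A(x,y)\\
\mathit{beg}(x)\wedge S(x,y)\wedge\mathit{end}(y)&\rightarrow g(x)\\
a(x,y)\wedge e(z,z)&\rightarrow u(x,y,z)\\
a(x,x')\wedge u(x',y,z)&\rightarrow u(x,y,z)\\
\mathit{beg}(x)\wedge u(x,y,z)\wedge\mathit{end}(y)\wedge m(z)\wedge p(z)&\rightarrow g(x)\\
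e(z,z')\wedge p(z')&\rightarrow p(z).
\end{aligned}
$$

With $P_n$ as in Example 1, unfolding gives a sound and complete set with four kinds of elements:

1. $g(x)$;
2. $\mathit{beg}(x)\wedge\alpha(x,y)\wedge\mathit{end}(y)$, for $\alpha$ a sentential form;
3. $\mathit{beg}(x)\wedge v(x,x')\wedge u(x',y,z)\wedge\mathit{end}(y)\wedge m(z)\wedge P_n(z)$, for $v\in\Sigma^*$ and $n\geq0$, with $x'=x$ if $v$ is empty;
4. $\mathit{beg}(x)\wedge v(x,y)\wedge\mathit{end}(y)\wedge m(z)\wedge e(z,z)\wedge P_n(z)$, for $v\in\Sigma^+$ and $n\geq0$.

The binary atoms of an element of the first three kinds form no directed cycle, so only finitely many elements map to it. By Property 1(2), some most general rewriting maps to it. The same conclusion holds for an element of kind 4 with $v\in L$, since an element of kind 2 maps to it.

If $v\notin L$, only elements of kind 4 map to it. None of these is most general, because increasing $n$ gives a strictly more general query, as in Example 1. Hence the query is coverable if and only if $L=\Sigma^+$. ∎

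## 7 Perspectives

Three questions remain open. First, Theorem 1 does not cover rules with one frontier variable and a head atom such as $r(x,x)$, for which $(\ast)$ fails. Second, the procedure of Theorem 3 goes through MSO, and we have not determined the exact complexity of coverability. Third, by Theorem 2, the guarded rule sets that make every query coverable form a strictly larger class than the guarded finite unification sets. We do not know whether membership in this class is decidable.

## References

[BBLP18] P. Barceló, G. Berger, C. Lutz, and A. Pieris. First-order rewritability of frontier-guarded ontology-mediated queries. In *IJCAI*, 2018.

[BBtC18] V. Bárány, M. Benedikt, and B. ten Cate. Some model theory of guarded negation. *Journal of Symbolic Logic*, 83(4), 2018. Revised version: arXiv:2005.06299.

[BLMS11] J.-F. Baget, M. Leclère, M.-L. Mugnier, and E. Salvat. On rules with existential variables: Walking the decidability line. *Artificial Intelligence*, 175(9–10), 2011.

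[BS01] F. Baader and W. Snyder. Unification theory. In *Handbook of Automated Reasoning*. Elsevier, 2001.

[BtCO12] V. Bárány, B. ten Cate, and M. Otto. Queries with guarded negation. *PVLDB*, 5(11), 2012.

[EPTT17] P. L. Erdős, D. Pálvölgyi, C. Tardif, and G. Tardos. Regular families of forests, antichains and duality pairs of relational structures. *Combinatorica*, 37(4), 2017. arXiv:1207.4402.

[HU79] J. E. Hopcroft and J. D. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.

[KLMT15] M. König, M. Leclère, M.-L. Mugnier, and M. Thomazo. Sound, complete and minimal UCQ-rewriting for existential rules. *Semantic Web*, 6(5), 2015. arXiv:1311.3198.

[NO12] J. Nešetřil and P. Ossona de Mendez. *Sparsity: Graphs, Structures, and Algorithms*. Springer, 2012.

[NT00] J. Nešetřil and C. Tardif. Duality theorems for finite structures (characterising gaps and good characterisations). *Journal of Combinatorial Theory, Series B*, 80(1), 2000.

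[Ros08] B. Rossman. Homomorphism preservation theorems. *Journal of the ACM*, 55(3), 2008.

[Tar85] R. E. Tarjan. Decomposition by clique separators. *Discrete Mathematics*, 55(2), 1985.

[TW68] J. W. Thatcher and J. B. Wright. Generalized finite automata theory with an application to a decision problem of second-order logic. *Mathematical Systems Theory*, 2(1), 1968.
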